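# A SHORT CONVERGENCE PROOF FOR THE ZHANG–HAGER NONMONOTONE LINE SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global and R-linear convergence theorems of Zhang and Hager [*SIAM J. Optim.*, 14 (2004), pp. 1043–1056] are given short, self-contained proofs. As in the original work, the objective is bounded from below, and the search directions are nonascending and eventually satisfy a sufficient descent condition and a norm bound. One comparison step treats the Wolfe and Armijo rules together, and it requires a Lipschitz gradient only on the initial level set. For a strongly convex objective, averaging weights bounded away from 1, and a first direction of strict descent, the linear rate follows from a two-term recurrence. This last argument needs no case distinction and no upper bound on the stepsize.

**Key words.** nonmonotone line search, global convergence, R-linear convergence, Curry–Altman step

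**AMS subject classifications.** 90C26, 90C30, 65K05

## 1. Introduction.

Let $f:\Re^n\to\Re$ be continuously differentiable. A line search method for the problem

$$\min_{\mathbf x\in\Re^n} f(\mathbf x) \tag{1.1}$$

takes steps $\mathbf x_{k+1}=\mathbf x_k+\alpha_k\mathbf d_k$ with $\alpha_k>0$. We write $f_k=f(\mathbf x_k)$ and $\mathbf g_k=\nabla f(\mathbf x_k)$, a column vector, and $\|\cdot\|$ is the Euclidean norm. A nonmonotone method tests $f_{k+1}$ against a reference value that may exceed $f_k$. Grippo, Lampariello, and Lucidi [7] used the largest of several recent function values, a rule whose linear convergence was analyzed by Dai [3]. Zhang and Hager [14] used a weighted average of all past values. They proved a global convergence theorem [14, Theorem 2.2] and a linear convergence theorem [14, Theorem 3.1]. We reprove both.

Later work has mostly placed the averaged rule in wider settings. Sachs and Sachs [12] and Grapiglia and Sachs [6] regard it as an Armijo rule with a perturbation. The latter paper gives a simple proof that the gradients have lower limit zero, for backtracking with a globally Lipschitz gradient. In work on proximal methods [4, 13], the average is treated as a decreasing merit function. Qian, Tao, Pan, and Qi [11] and Kanzow and Lehmann [8] obtain rates for nonsmooth problems under the Kurdyka–Łojasiewicz property, by an analysis that divides the iterations into two classes. Galli, Rauhut, and Schmidt [5] prove linear rates for a stochastic version when the steps are bounded and the averaging weight is small enough.

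Two devices shorten the analysis. The first is to compare $\alpha_k$ with the first step at which the slope of $f$ along $\mathbf d_k$ reaches a fixed fraction of its initial value. This is the Curry–Altman step [1, 2], a classical tool for monotone methods; see [9, section 14.2]. The second is to write the decrease of the average at two consecutive iterations and eliminate $f_k$. We have not seen the resulting recurrence (3.6) elsewhere, although estimates that span several iterations occur in [3, 8, 11].

The algorithm of [14] is as follows.

**Nonmonotone Line Search Algorithm (NLSA).**

- **Initialization:** Fix $\mathbf x_0$, $\ 0\le\eta_{\min}\le\eta_{\max}\le1$, $\ 0<\delta<\sigma<1<\rho$, and $\mu>0$. Start with $C_0=f_0$ and $Q_0=1$.
- **Convergence test:** Terminate when $\mathbf g_k$ vanishes or is within a given tolerance.
- **Line search update:** Put $\mathbf x_{k+1}=\mathbf x_k+\alpha_k\mathbf d_k$. A *Wolfe step* is any $\alpha_k>0$ with

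$$f(\mathbf x_k+\alpha_k\mathbf d_k)\le C_k+\delta\alpha_k\mathbf g_k^{\mathsf T}\mathbf d_k, \tag{1.2}$$

$$\nabla f(\mathbf x_k+\alpha_k\mathbf d_k)^{\mathsf T}\mathbf d_k\ge\sigma\mathbf g_k^{\mathsf T}\mathbf d_k. \tag{1.3}$$

  An *Armijo step*, for a trial value $\bar\alpha_k>0$, is the largest number $\alpha_k=\bar\alpha_k\rho^h$, with $h$ an integer, that satisfies (1.2) and $\alpha_k\le\mu$. Either kind of step may be taken.
- **Cost update:** With any $\eta_k\in[\eta_{\min},\eta_{\max}]$, let

$$Q_{k+1}=\eta_kQ_k+1,\qquad C_{k+1}=(\eta_kQ_kC_k+f_{k+1})/Q_{k+1}. \tag{1.4}$$

Throughout, $\mathbf g_k^{\mathsf T}\mathbf d_k\le0$ for every $k$. The theorems of [14] rest on the same hypothesis, through Lemma 1.1 of that paper. We consider runs that do not terminate, so $\mathbf g_k\ne\mathbf 0$. We abbreviate $\eta=\eta_{\max}$ and set

$$\mathcal L=\{\mathbf x\in\Re^n: f(\mathbf x)\le f_0\}.$$

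The first lemma collects standard facts about the average (compare [4, 11, 13, 14]).

**Lemma 1.1.** *For every $k$, we have $f_k\le C_k\le f_0$ and*

$$C_k-C_{k+1}\ \ge\ \max\Big\{\frac1{k+2},\,1-\eta\Big\}\,(C_k-f_{k+1})\ \ge\ 0. \tag{1.5}$$

*Proof.* By (1.2), $f_{k+1}\le C_k$. By (1.4), $C_{k+1}$ lies between these two numbers, and

$$C_k-C_{k+1}=(C_k-f_{k+1})/Q_{k+1}.$$

Since $Q_0=1$ and $Q_{k+1}\le\eta Q_k+1$, induction gives $Q_k\le k+1$ and $(1-\eta)Q_k\le1$. $\square$

Section 2 proves global convergence, and section 3 proves the linear rate. Neither uses a result from the literature. Section 4 compares the argument with earlier ones.

## 2. Global convergence.

The hypothesis on the directions is that of [14].

**Direction Assumption.** For some constants $c_1,c_2>0$ and all sufficiently large $k$,

$$\mathbf g_k^{\mathsf T}\mathbf d_k\le-c_1\|\mathbf g_k\|^2\qquad\text{and}\qquad\|\mathbf d_k\|\le c_2\|\mathbf g_k\|. \tag{2.1}$$

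**Lemma 2.1.** *Let $f$ be bounded from below, and let $\nabla f$ have Lipschitz constant $L>0$ on $\mathcal L$. At every $k$ for which (2.1) holds,*

$$C_k-f_{k+1}\ge\beta\|\mathbf g_k\|^2,\qquad\text{where}\quad\beta=\frac{\delta c_1}{\rho}\min\Big\{\mu,\ \frac{(1-\sigma)c_1}{Lc_2^2}\Big\}. \tag{2.2}$$

*Proof.* Let $\phi(t)=f(\mathbf x_k+t\mathbf d_k)$, so that $\phi'(0)<0$. Since $\phi$ is bounded from below and $\phi'$ is continuous, there is a smallest $\tau>0$ with $\phi'(\tau)=\sigma\phi'(0)$. On $[0,\tau)$ we have $\phi'<\sigma\phi'(0)$, and therefore

$$\phi(t)\le f_k+\sigma t\phi'(0)\le C_k+\delta t\phi'(0)\qquad(0\le t\le\tau). \tag{2.3}$$

Every step in $(0,\tau)$ violates (1.3), so a Wolfe step has $\alpha_k\ge\tau$. Every step in $(0,\tau]$ satisfies (1.2), so an Armijo step, being maximal, has $\rho\alpha_k>\min\{\mu,\tau\}$. Thus every step satisfies $\alpha_k\ge\min\{\mu,\tau\}/\rho$.

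By (2.3) and $C_k\le f_0$, both $\mathbf x_k$ and $\mathbf x_k+\tau\mathbf d_k$ lie in $\mathcal L$. Hence

$$(1-\sigma)c_1\|\mathbf g_k\|^2\le\phi'(\tau)-\phi'(0)\le L\tau\|\mathbf d_k\|^2\le L\tau c_2^2\|\mathbf g_k\|^2,$$

so $\tau\ge(1-\sigma)c_1/(Lc_2^2)$. Finally, (1.2) and (2.1) give $C_k-f_{k+1}\ge\delta c_1\alpha_k\|\mathbf g_k\|^2\ge\beta\|\mathbf g_k\|^2$. $\square$

**Theorem 2.2.** *Let $f$ be bounded from below, let $\nabla f$ be Lipschitz continuous on $\mathcal L$, and let the direction assumption hold. Then the iterates of NLSA satisfy*

$$\liminf_{k\to\infty}\|\mathbf g_k\|=0.$$

*If in addition $\eta_{\max}<1$, then $\mathbf g_k\to\mathbf 0$, and so every limit point of the iterates is stationary.*

*Proof.* For large $k$, (1.5) and (2.2) give

$$\beta\max\Big\{\frac1{k+2},\,1-\eta\Big\}\|\mathbf g_k\|^2\le C_k-C_{k+1}. \tag{2.4}$$

The right side is summable, because $C_k$ is nonincreasing and $C_k\ge f_k\ge\inf f$. As $\sum 1/(k+2)$ diverges, $\liminf\|\mathbf g_k\|=0$. If $\eta<1$, then $\sum\|\mathbf g_k\|^2<\infty$, so $\mathbf g_k\to\mathbf 0$. The last assertion follows from the continuity of $\nabla f$. $\square$

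**Remark.** For Armijo steps, [14, Theorem 2.2] assumes Lipschitz continuity on the larger set of points within distance $\mu\sup_k\|\mathbf d_k\|$ of $\mathcal L$. Theorem 2.2 therefore contains that result. Also, (2.3) shows that the line search can be carried out whenever $f$ is bounded from below and $\mathbf g_k^{\mathsf T}\mathbf d_k<0$. Indeed, $\tau$ is a Wolfe step, and all small steps satisfy (1.2).

## 3. Linear convergence.

Now let $f$ be strongly convex: for some $\gamma>0$ and all $\mathbf x,\mathbf y\in\Re^n$,

$$f(\mathbf x)\ge f(\mathbf y)+\nabla f(\mathbf y)^{\mathsf T}(\mathbf x-\mathbf y)+\frac1{2\gamma}\|\mathbf x-\mathbf y\|^2. \tag{3.1}$$

Let $\mathbf x^*$ be the minimizer and $f^*=f(\mathbf x^*)$. The choice $\mathbf y=\mathbf x^*$ shows that $\mathcal L$ is bounded. Minimizing each side of (3.1) over $\mathbf x$ gives Polyak's inequality [10],

$$f(\mathbf y)-f^*\le\frac\gamma2\|\nabla f(\mathbf y)\|^2. \tag{3.2}$$

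**Theorem 3.1.** *Let $f$ be strongly convex, with $\nabla f$ Lipschitz continuous on bounded sets. Suppose that $\eta_{\max}<1$, that the direction assumption holds, and that $\mathbf g_0^{\mathsf T}\mathbf d_0<0$. Then, for some $\theta\in(0,1)$ and every $k\ge0$,*

$$f_k-f^*\le\theta^k(f_0-f^*). \tag{3.3}$$

*Proof.* Put $e_k=f_k-f^*$ and $E_k=C_k-f^*$, so that $0<e_k\le E_k$ and $e_0=E_0$. Let $a=\min\{1/2,\,2\beta/\gamma\}$. For large $k$, (2.4) and (3.2) give

$$E_k-E_{k+1}\ge a(1-\eta)e_k. \tag{3.4}$$

At index $k-1$, (1.5) implies $E_{k-1}-E_k\ge(1-\eta)(E_{k-1}-e_k)$, that is,

$$(1-\eta)e_k\ge E_k-\eta E_{k-1}. \tag{3.5}$$

Substituting (3.5) into (3.4) and using $E_k\le E_{k-1}$, we obtain, for large $k$,

$$E_{k+1}\le(1-a)E_k+a\eta E_{k-1}\le qE_{k-1},\qquad q=1-a(1-\eta)<1. \tag{3.6}$$

Hence the numbers $(E_k/E_0)^{1/k}$, $k\ge1$, have upper limit at most $\sqrt q$. Each of them is less than 1, because $\mathbf g_0^{\mathsf T}\mathbf d_0<0$ gives $f_1<C_0$, and then $E_k\le E_1<E_0$ by (1.5). Their supremum $\theta$ therefore lies in $(0,1)$, and $e_k\le E_k\le\theta^ke_0$. $\square$

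**Remark.** Theorem 3.1 of [14] also assumes that the stepsizes are bounded above, which is not needed here. It does not list the condition $\mathbf g_0^{\mathsf T}\mathbf d_0<0$, but its proof applies (2.1) at every $k$, including $k=0$, and this implies the condition. Nothing is lost by stating it: if $\mathbf g_0^{\mathsf T}\mathbf d_0=0$, then $f_1\ge f_0$ by convexity, and (3.3) is false at $k=1$.

When (2.1) does hold for every $k$, the rate is explicit. In that case (3.4) at $k=0$ gives $E_1\le qE_0$, and (3.6) holds for all $k\ge1$, so one may take $\theta=\sqrt q$.

Convexity served only to provide a lower bound for $f$, a Lipschitz constant on $\mathcal L$, and (3.2) on $\mathcal L$. Under the same assumptions on the algorithm, the proof applies to any $f$ with these three properties, with $f^*=\inf f$.

## 4. Comparisons.

Table 4.1 sets the two proofs side by side. The first and fourth rows contain nothing new. The simplification lies in the other three.

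**Table 4.1.** *Steps of the two proofs.*

| Step | Proof in [14] | Present proof |
|---|---|---|
| $f_k\le C_k$ | Derivative of an auxiliary function | Convex combination, as in [4, 11, 13] |
| Stepsize bound | Separate estimates for the two rules, with an integrated Lipschitz bound on an enlarged set for Armijo steps | One Lipschitz inequality between two points of $\mathcal L$ |
| Sufficient decrease | Three cases | One substitution |
| Global convergence | Telescoping sum | The same sum |
| Linear rate | A growth bound for successive gradients, a threshold for the gradient norm, and two cases | Substitution of (3.5) into (3.4) |

The later analyses also use more machinery, in part because their aims are broader. The global result in [6] uses the quadratic upper bound for $f$ and passes through a complexity estimate for the perturbed Armijo rule. It does not treat Wolfe steps. The rates in [8, 11] are reached through a partition of the indices and sums over windows of iterations, and the application of [11] to NLSA uses bounded stepsizes. The linear rates in [5] restrict the averaging weight, whereas Theorem 3.1 allows every $\eta_{\max}<1$.

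The shorter argument gives up two details, neither of which is part of the theorems in [14]. The constant $\beta$ in (2.2) can be smaller than the one obtained there. Also, (3.6) contracts $C_k-f^*$ over two iterations, while the original proof uses its stepsize bound to obtain a contraction at each iteration.
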